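# On the Critical Smoothing Constant of the Cross-Entropy Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margolin's graph-based cross-entropy algorithm averages over all solutions that tie for the best value. We ask how fast it may be cooled on a given instance with a unique optimum. For smoothing parameters $a/(t+1)$ and any fixed sample size $N\ge2$, we prove that the critical values of $a$ are exactly the numbers in $(0,1]$ that are upper limits of computable sequences of rationals. For each rational $a\in(0,1)$, almost sure convergence is undecidable, and in fact $\Pi^0_2$-complete. We assume that the stored solution is kept in case of a tie, and we allow general construction graphs, with cycles and feasibility constraints.

**Keywords:** combinatorial optimization, convergence, cross-entropy, undecidability.

## 1 Introduction

The *cross-entropy (CE)* method samples solutions of an optimization problem and moves the sampling distribution towards the best of them. The size of the move at iteration $t$ is the smoothing parameter $\alpha_t$. Margolin [11] proved that a graph-based version with one stored solution converges to the optimum for suitable $\alpha_t$ of order $1/(t\log t)$. He adapted Gutjahr's proof [7] for an ant algorithm.

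Later work allowed faster schedules. Costa, Jones and Kroese [4] gave a necessary condition and a sufficient condition for the memoryless CE method, and Wu and Kolonko [14] treated sampling under feasibility constraints. Manthey, van Rhijn, Safari and Vredeveld [10] showed that Gutjahr's algorithm converges with rates $a/t$ if $a$ is small in terms of the length of an optimal path.

For simulated annealing, Hajek [8] identified the exact critical constant of each instance, a depth that can be read off the landscape. We ask for the corresponding constant of Margolin's algorithm. The question turns on the feature that separates it from Gutjahr's algorithm: it reinforces the *average of all tied best solutions*, and not only the stored one.

Without this feature the critical constant is the reciprocal of an integer (Remark 2.1). We prove that with it the constant can be any upper limit in $(0,1]$ of a computable sequence of rationals, and nothing else. These are the $\Pi_2$ reals of [15]. They include $2/3$, $\pi/4$, and numbers that no algorithm can approximate to arbitrary prescribed accuracy. We also prove that convergence under a fixed schedule $a/(t+1)$ is undecidable, so no effective criterion of Hajek's type exists. Both results concern general construction graphs, under the conventions of Section 2.

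The proof makes the sampling probabilities follow a polynomial differential equation. Such equations can simulate Turing machines [6], even on a sphere [3], and so can the replicator dynamics [1]. The results of [1] and [3] follow a deterministic trajectory from a prescribed point, and for its discrete-time algorithm [1] simulates only computations of bounded length. Our process is discrete and random, and we must control almost all of its trajectories. We do so by restarting the computation indefinitely.

We borrow Richardson's method [13] of detecting integer points with sines, the compactification of [3], the ODE method of stochastic approximation [2], and the idea of realizing polynomials by coin tosses, familiar from Bernoulli factories. The form of the answer recalls the description of the entropies of shifts of finite type in [9].

Section 2 defines the algorithm and its critical constant. Section 3 constructs the differential equation. Section 4 builds the instances and proves the theorems.

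## 2 The Graph-Based Cross-Entropy Algorithm

**Definition 2.1** *An instance consists of a finite directed graph with a start node, a nonempty set $\bar W$ of self-avoiding paths from that node that cannot be prolonged, and a function $L:\bar W\to\mathbb Z$ with a unique minimizer $w^*$.*

Paths are generated arc by arc from positive weights $p_t(e)$. An arc is *feasible* if adding it to the current partial path gives an initial segment of a member of $\bar W$. The next arc is chosen among the feasible ones with probability proportional to its weight.

Fix $N\ge 2$. The following is the algorithm GBCE/CM of [11].

**Algorithm 2.1**

***Step 1.*** *At a node of out-degree $d$, give each outgoing arc the weight $p_0(e)=1/(d+1)$. Generate one path and store it. Set $t=0$.*

***Step 2.*** *Generate $N-1$ independent paths and add the stored one. Among those of the $N$ paths with the least value of $L$, counted with multiplicity, let $C_{t+1}(e)$ be the fraction that contain $e$. Put*
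$$p_{t+1}(e)=(1-\alpha_t)p_t(e)+\alpha_tC_{t+1}(e).$$

***Step 3.*** *If a strictly better path than the stored one was generated, store the first of the best new paths. Increase $t$ by one and return to Step 2.*

The remaining weight in Step 1 belongs to an artificial arc of [11], which is never traversed. The meaning of "feasible" and the retention of the stored path under ties are not spelled out in [11]. We fix them as above.

Throughout,
$$\alpha_t=\frac a{t+1}\quad(0<a<1),\qquad \Pi_t=\prod_{i<t}(1-\alpha_i)\asymp t^{-a}.$$
Here $\asymp$ means that the ratio is eventually bounded above and below by positive constants. Once $w^*$ has been generated, $p_t$ tends to its indicator. Thus convergence to the optimum is the same as generating $w^*$.

**Definition 2.2** *Let $f(a)$ be the probability that $w^*$ is never generated. The critical constant of the instance is*
$$a^*=\inf\{a\in(0,1):f(a)>0\},\qquad \inf\emptyset=1.$$

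Every feasible arc has probability at least $c\Pi_t$. By the conditional Borel–Cantelli lemma, $f(a)=0$ if $a|w^*|\le1$, where $|w^*|$ is the number of arcs. Hence $a^*>0$.

**Remark 2.1** For comparison, suppose that only the stored path is reinforced, as in [7], or that $L$ is injective. While $w$ is stored, the weights evolve deterministically. They are of order $1$ on $w$ and of order $\Pi_t$ elsewhere. A path $w'$ then has probability $\asymp\Pi_t^{d(w,w')}$, where $d(w,w')$ counts the steps at which $w'$ declines a feasible arc of $w$. Any path may be stored first, so for $|\bar W|>1$ the Borel–Cantelli lemmas give
$$1/a^*=\max_{w\ne w^*}\ \min_{L(w')<L(w)}d(w,w').$$

## 3 An Auxiliary Differential Equation

We use the Davis–Putnam–Robinson–Matiyasevich theorem in its effective form [5], [12]. Given a program enumerating a set $S\subset\mathbb N^2$, one can compute an integer polynomial $P$ whose integer zeros project onto $S$ in the first two coordinates.

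**Lemma 3.1** *Let $\beta\in(0,\frac12)$ be the lower limit of a computable sequence of rationals. From a program for the sequence one can compute a polynomial vector field $G$ on some $\mathbb R^n$ with the following properties. Its coefficients are rational, and $G_j$ is divisible by $1-y_j^2$. The solution of*
$$Y'=G(Y),\qquad Y(0)=0,$$
*stays in $[-\frac12,\frac12]^n$ for all $T\geq0$, and $\liminf_{T\to\infty}Y_1(T)=\beta$.*

**Proof**

Truncate the sequence to $[0,\frac12]$ and insert more and more equally spaced values between consecutive terms. This gives computable $q_j\in[0,\frac12]$ with $q_{j+1}-q_j\to0$ and lower limit $\beta$. Take $P(x_1,\dots,x_d)$ for the set $S=\{(j,\lfloor jq_j\rfloor):j\ge0\}$. With $x=(x_1,\dots,x_d)$ and a large integer $c$, put
$$\Lambda=c(1+|x|^2)^c\Big[P(x)^2+\sin^2x_0+\sum_{i=1}^d\sin^2(x_0x_i)\Big]+(x_1-\kappa)^2+(x_1b-x_2)^2 .$$

Suppose that $x_0\in[2,4]$, $b\in[0,\frac12]$ and $\Lambda<2$. Let $\eta^2=2/(c(1+|x|^2)^c)$, and let $m$ be an integer point nearest to $x$. Then $|x_0-\pi|\le2\eta$, so $|\sin\pi x_i|\le\eta(1+2|x|)$ and $|x_i-m_i|\le\eta(1+|x|)$. Consequently
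$$|P(m)|\le C_P\,\eta\,(1+|x|)^{\deg P}<1$$
for a value of $c$ computable from $P$. Thus $P(m)=0$. Also $|m_1-\kappa|<2$ and $|m_1b-m_2|<3$. We conclude that, uniformly,
$$\Lambda<2\quad\Longrightarrow\quad b=q_{\lfloor\kappa\rfloor}+o(1)\qquad(\kappa\to\infty).\tag{3.1}$$

Now substitute
$$x_0=(3+\sin^2t)(1-e^{-t}),\qquad b=\tfrac12\sin^2(t^2),\qquad x_i=\frac{\sin(t^{i+2})}{\cos^2(t^{i+2})+e^{-t}},$$
so that $x_0\in[2,4]$ for $t\ge2$, and solve
$$\kappa'=\frac1{1+e^{t(\Lambda-1)}},\qquad y'=\kappa'\,(b-y),\qquad \kappa(0)=y(0)=0.$$
The solution is global and $0\le y\le\frac12$.

We claim that $\kappa\to\infty$. Otherwise let $\kappa_\infty$ be its limit. Choose an integer zero $m$ of $P$ with $|m_1-\kappa_\infty|\le\frac12$, and $b_*\in[0,\frac12]$ with $m_1b_*=m_2$. At $(x_0,x,b,\kappa)=(\pi,m,b_*,\kappa_\infty)$ we have $\Lambda\le\frac14$. By Weyl's theorem, $(t,t^2,\dots,t^{d+2})$ is equidistributed modulo $2\pi$. Moreover, $\sin/\cos^2$ maps $(-\pi/2,\pi/2)$ onto $\mathbb R$. So our curve spends infinite time in every neighborhood of that point. Then $\kappa'\ge\frac12$ on a set of infinite measure, a contradiction.

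The times at which $t<2$ or $\Lambda\ge2$ contribute a finite amount to $\kappa$, since $\kappa'\le e^{-t}$ when $\Lambda\ge 2$. From $dy/d\kappa=b-y$, (3.1) and $q_{j+1}-q_j\to0$, we get $y-q_{\lfloor\kappa\rfloor}\to0$. Hence $\liminf y=\beta$.

Adjoin as new variables $t$ and all the exponentials, reciprocals and sine–cosine pairs occurring above. By the chain rule they satisfy, together with $\kappa$ and $y$, a polynomial system with rational coefficients. The initial values are rational, because every argument of a sine, cosine or exponential vanishes at $t=0$. After a translation we have $V'=R(V)$, $V(0)=0$ and $V_1=y$.

To make the solution bounded, put $\sigma=1/(1+|V|^2)$ and $U=\sigma V$. Then $\tilde R=\sigma^{\deg R}R(U/\sigma)$ is polynomial in $(\sigma,U)$. After the time change $dt/dT=\sigma^{\deg R}$,
$$y'=\tilde R_1,\qquad \sigma'=-2\sigma\,U\cdot\tilde R,\qquad U'=\sigma\tilde R-2(U\cdot\tilde R)U .$$
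The vector $Y=(y,(1-\sigma)/2,U)$ starts at $0$ and stays in $[-\frac12,\frac12]^n$. Finally, multiply its field by $\prod_j(1-Y_j^2)$. Both time changes have continuous factors in $(0,1]$ along the trajectory. They therefore map $[0,\infty)$ onto itself and preserve the lower limit. □

A random process cannot be started exactly at $Y=0$. We therefore add a clock which repeatedly resets the system, runs it for a slowly increasing time, and holds the result. The variables range over the box
$$u,v\in[0,1],\qquad \zeta=\zeta_1+i\zeta_2\in[-2,2]^2,\qquad y\in[-1,1]^n.$$
Put
$$H=(4-\zeta_1^2)(4-\zeta_2^2)(|1+\zeta|^2+u^8),\qquad J=|1-\zeta|^2+u^4,$$
and consider, in time $\tau$,
$$\begin{aligned}
u'&=-u^{17},\qquad v'=-u^{16}v^3,\\
\zeta'&=(1-|\zeta|^2)\zeta+ivHJ\zeta,\\
y_j'&=HJ\,G_j(y)-uH(1-y_j^2)y_j-u^9y_j .
\end{aligned}\tag{3.2}$$
Call a quantity *negligible* if it is $O(e^{-\delta\tau})$ for some $\delta>0$.

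**Lemma 3.2** *Let an absolutely continuous curve lie in the box and satisfy (3.2), both up to negligible errors. Assume that $u,v\ge e^{-o(\tau)}$. Then either $\zeta\to0$, or*
$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau|\zeta|^2y_1=\beta .$$

**Proof**

By the lower bounds, $(u^{-16})'=16$ and $(v^{-2})'=2u^{16}$ up to negligible errors. Hence
$$u^{-16}=16\tau+O(1),\qquad v^{-2}=\tfrac18\log\tau+O(1).\tag{3.3}$$
With a negligible error we also have
$$(|\zeta|^2)'=2|\zeta|^2(1-|\zeta|^2).\tag{3.4}$$
Assume that $\zeta\not\to0$. Then $1-|\zeta|$ is negligible. Writing $\zeta=|\zeta|e^{i\varphi}$, we have
$$H\asymp\operatorname{dist}(\varphi,\pi+2\pi\mathbb Z)^2+u^8,\qquad J\asymp\operatorname{dist}(\varphi,2\pi\mathbb Z)^2+u^4 .$$
In particular $HJ\ge cu^8$, and $\varphi'=vHJ$ with negligible relative error.

Consider one turn, $0\le\varphi\le2\pi$, beginning at a large time $\tau_0$ with $u=u_0$ and $v=v_0$. By (3.3) it lasts at most $\tau_0^{1/2+o(1)}$. During it, $u$ and $v$ change by factors $1+O(\tau_0^{-1/3})$. Put $T=\int_{\tau_0}^\tau HJ$. Then $T=(\varphi/v_0)(1+O(\tau_0^{-1/3}))$.

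*Reset.* On $0\le\varphi\le u_0^2$ we have $H\asymp1$ and $J\asymp u_0^4$, so this stage lasts $\asymp u_0^{-2}/v_0$. Since $1-y_j^2$ divides $G_j$,
$$|y_j|'\le-cu_0|y_j|\,(1-|y_j|+u_0^8)\qquad\text{whenever }|y_j|\ge u_0 .$$
Thus $|y_j|$ falls to $u_0$ within time $O(u_0^{-1}\log(1/u_0))$, and it is at most $u_0$ at the end of the stage. On $u_0^2\le\varphi\le u_0^{1/3}$ we have $d|y_j|/dT\le C$. At $\varphi=u_0^{1/3}$, therefore, both $y$ and $Y(T)$ are $O(u_0^{1/3}/v_0)$.

*Run.* On $u_0^{1/3}\le\varphi\le\pi+u_0$,
$$\frac{dy}{dT}=G(y)+O\Big(\frac uJ+\frac{u^9}{HJ}\Big)=G(y)+O(u_0^{1/3}).$$
Gronwall's inequality gives $|y-Y(T)|\le Cu_0^{1/3}v_0^{-1}e^{C/v_0}$, which tends to zero by (3.3).

*Hold.* It follows that $y_1=Y_1(\pi/v_0)+o(1)$ on $|\varphi-\pi|\le u_0$. The part $|\varphi-\pi|\le u_0^4$ alone takes time at least $cu_0^{-4}/v_0$. The time spent outside $|\varphi-\pi|\le u_0$ is of order $\int d\varphi/(vHJ)=O(u_0^{-2}/v_0)$. So the mean of $|\zeta|^2y_1$ over the turn is $Y_1(\pi/v_0)+o(1)$.

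Turns have length $o(\tau)$, and $Y_1$ is Lipschitz. By (3.3), $1/v$ varies by $o(1)$ on $[\eta\tau,\tau]$ for each fixed $\eta>0$. Hence the mean over $[0,\tau]$ is $Y_1(\pi/v(\tau))+o(1)$. Since $\pi/v(\tau)$ tends continuously to infinity, the lower limit is $\beta$. □

## 4 The Critical Constant of the Cross-Entropy Method

**Theorem 4.1** *Fix $N\ge2$. A number $c$ is the critical constant of Algorithm 2.1 on some instance if and only if $c\in(0,1]$ and $c$ is the upper limit of a computable sequence of rationals. The instance can be chosen so that $f(a)=0$ for $0<a<c$ and $f(a)>0$ for $c<a<1$.*

**Theorem 4.2** *Fix $N\ge2$ and a rational $a\in(0,1)$. The set of instances on which Algorithm 2.1 converges with probability one is $\Pi^0_2$-complete.*

Both rest on the following construction.

**Proposition 4.1** *Let $k\ge1$ be an integer, let $r_0,r_1$ be dyadic rationals with $0<8r_1<\min(r_0,1-r_0)$, and let $\beta$ be as in Lemma 3.1. Put*
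$$D=\frac{k+1+2(N-1)(r_0+r_1\beta)}N.\tag{4.1}$$
*From $N,k,r_0,r_1$ and a program for the sequence, one can compute an instance such that, for $a\in(0,1)$, we have $f(a)=0$ if $aD<1$ and $f(a)>0$ if $aD>1$.*

We first express (3.2) by coin tosses. Map its box affinely onto $[0,1]^{n+4}$, coordinate by coordinate, and write the system as $x'=F(x)$. Then
$$F_i(x)=\sum_\nu c_{i\nu}\,\mu_{i\nu}(x)\,(b_{i\nu}-x_i),\tag{4.2}$$
where $c_{i\nu}>0$ is rational, $b_{i\nu}\in\{0,1\}$, and $\mu_{i\nu}$ is a product of factors $x_j$ and $1-x_j$.

To see this, note that every rational polynomial divisible by $x_i(1-x_i)$ has this form, monomial by monomial. This covers the terms containing $H$. The quantities $-\zeta_1$, $-\zeta_2$ and $-y_j$ are positive multiples of $(1-x_i)+(0-x_i)$ for the corresponding $i$. The radial term is covered by
$$(1-|\zeta|^2)\zeta_1=(4-\zeta_1^2)\zeta_1-\Big(\frac53+\frac{(2+\zeta_2)^3+(2-\zeta_2)^3}{12}\Big)\zeta_1$$
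and its mirror image. For each of $u$ and $v$ there is a single term, with $b_{i\nu}=0$ and first factor $u$.

Choose $\varepsilon>0$ such that all $\varepsilon c_{i\nu}$ are dyadic and $\sum_\nu\varepsilon c_{i\nu}\le1$. Take it so small that on $[-1,2]^{n+4}$ the field $\varepsilon F$ has norm at most $1/16$ and Lipschitz constant at most $1$. Let $2^\ell$ be a common denominator of $r_0$, $r_1$ and the $\varepsilon c_{i\nu}$.

A *table* is an array of bits $Z=(Z_{ij})$ with one row for each coordinate and with more columns than any $\mu_{i\nu}$ has factors. For $\xi\in\{0,1\}^\ell$ we define bits $\Gamma_i(\xi,Z)$ and $\Gamma_0(\xi,Z)$.

- Assign to the terms $\nu$ of $F_i$ disjoint sets of strings $\xi$, of relative sizes $\varepsilon c_{i\nu}$. If $\xi$ is assigned to $\nu$, evaluate $\mu_{i\nu}$ on $Z$, reading its $h$-th factor from column $h+1$. If the result is $1$, put $\Gamma_i=b_{i\nu}$. In all other cases put $\Gamma_i=Z_{i1}$.
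- Evaluate $r_0+r_1(\zeta_1\zeta_1+\zeta_2\zeta_2)y_1$ on $Z$, reading repeated factors from different columns and interpreting bits as the endpoints $\pm2$ or $\pm1$. The result is a multiple of $2^{-\ell}$ in $(0,1)$. Let $\Gamma_0=1$ for exactly this fraction of the strings $\xi$.

If $\xi$ is uniform and the $Z_{ij}$ have means $x_i$, all independently, then
$$\mathbb E\Gamma_i=x_i+\varepsilon F_i(x),\qquad \mathbb E\Gamma_0=r_0+r_1|\zeta|^2y_1.\tag{4.3}$$
For the rows $i=u,v$ we always have
$$Z_{i1}(1-Z_{u2})\le\Gamma_i\le Z_{i1}.\tag{4.4}$$

We can now describe the graph. A *coin* is a node $c$ with exactly two outgoing arcs, leading to nodes $c^0$ and $c^1$. From each $c^b$ there are arcs to all other coins and to a sink. The coins are:

- the start node $o$ and a switch $\lambda$;
- pairs $A_l,B_l$ for $0\le l\le\ell$;
- two banks, numbered $0$ and $1$, each with one coin per entry of a table;
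- two coins $z_1,z_2$;
- gates $g_1,\dots,g_K$, where $K=k+2N$.

To *toss* a coin is to visit it and leave by either arc. To *force* it to $b$ is to visit it and leave through $c^b$. Let $\bar W$ consist of all paths that the following procedure can produce.

**Algorithm 4.1 Path Generation:**

*1. Toss $o$. If it shows $0$, force all gates to $0$ and go to the sink. Call this path $w^\circ$, and call all other paths long.*

*2. Toss $\lambda$. If it shows $0$, then for each $l$ toss $A_l$, call the result $\xi_l$, and force $B_l$ to $1-\xi_l$. If it shows $1$, then for each $l$ toss $B_l$, call the result $\xi_l$, and force $A_l$ to $\xi_l$. Put $\xi=(\xi_1,\dots,\xi_\ell)$.*

*3. Toss all coins of bank $\xi_0$, obtaining a table $Z$. For each $i$, force all coins in row $i$ of the other bank to $\Gamma_i(\xi,Z)$.*

*4. If $\Gamma_0(\xi,Z)=1$, force $z_1$ and $z_2$ to $0$. Otherwise toss them.*

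*5. If $\lambda$ showed $0$, force all gates to $1$. Otherwise toss the gates in order until one shows $0$, and force the remaining ones to $1$. Go to the sink.*

Any order left unspecified is fixed once and for all. Two arcs are feasible at a toss, and only one at every other step. So the sampler of Section 2 executes this procedure, and a tossed coin shows $1$ with probability equal to its *bias*
$$\theta_t(c)=\frac{p_t(c,c^1)}{p_t(c,c^0)+p_t(c,c^1)}.$$

A long path is *perfect* if $\lambda$ and all gates show $1$. It is *good* if it is perfect, or if $\lambda,z_1,z_2,g_1,\dots,g_k$ all show $1$. Fix a perfect path $w^*$. Put $L=2$ on the paths that are not good, including $w^\circ$, and $L=1$ on the good paths that are not perfect. On a perfect path let $-L$ be the length of its common initial segment with $w^*$. Then $w^*$ is the unique minimizer.

**Lemma 4.1** *Almost surely, if a long path is ever stored, then $w^*$ is generated.*

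**Proof**

A long path $w\ne w^*$ gives a value to every coin. We show that some better path agrees with these values at all of its tosses but one.

If $w$ is not perfect, exactly one of $\lambda,g_1,\dots,g_K$ shows $0$, and that coin was tossed. Reverse this toss and repeat the value from $w$ at every other toss. The result is perfect. If $w$ is perfect, reverse instead the first toss at which it differs from $w^*$. The result is perfect and has a longer initial segment in common with $w^*$.

If $w$ stays stored forever, its arcs eventually have weight at least $1/(2N)$. Every arc leaving a coin has weight at least $\Pi_t/3$. So the better path has probability at least $c\Pi_t$. Since $\sum\Pi_t=\infty$, the event that $w$ stays stored has probability zero. Only finitely many improvements are possible. □

Let $\pi_t<1$ be the probability of a good path under $p_t$. Let $Q$ be the law of the process in which $w^\circ$ is stored and each sample is drawn conditionally on not being good. The first stored path is $w^\circ$ with probability $\frac12$. Comparing the probabilities of finite histories and using Lemma 4.1, we get $f(a)=\frac12\mathbb E_Q\prod_t(1-\pi_t)^{N-1}$. Therefore
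$$f(a)>0\iff Q\Big(\sum_t\pi_t<\infty\Big)>0.\tag{4.5}$$

We work under $Q$ until Proposition 4.1 is proved, and write $\mathbb E_t$ for expectation given the past. All $N$ paths of an iteration now tie.

Call the coins of items 2–4 *inner*, and let $\theta_t$ be the vector of their biases. Every long path visits all inner coins, and $w^\circ$ visits none. So they share the same total weight $M_t=p_t(c,c^0)+p_t(c,c^1)\ge2\Pi_t/3$. The bias of $o$ is
$$m_t=\frac{M_t-\Pi_t/3}{1-\Pi_t/3}\in[M_t/2,\,M_t].\tag{4.6}$$
Every path visits every gate. A gate shows $1$ whenever $\lambda$ shows $0$, and only on long paths. Hence
$$(1-\theta_t(\lambda))M_t\le\theta_t(g_j)\le m_t.\tag{4.7}$$

Let $\omega$ be the vector of values of the inner coins, and let $P_\theta$ be its law when items 2–4 are run with biases $\theta$. Given $\omega$, an unconditioned path is good with probability at most $\theta_t(g_1)\le M_t$. Also $1-\pi_t\ge p_t(o,o^0)\ge1/(3N)$. So under $Q$ a sample is long with outcome $\omega$ with probability
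$$m_tP_{\theta_t}(\omega)\,(1+O(M_t)),\tag{4.8}$$
where the constant is deterministic.

Conditioning lowers the probability of a long path, so $\mathbb E_tM_{t+1}\le(1-\alpha_t/N)M_t$. Supermartingale convergence and summation give
$$M_t=O(t^{-a/N})\ \text{ a.s.},\qquad \mathbb E_T\sum_{t\ge T}\alpha_tM_t\le NM_T.\tag{4.9}$$
The natural time scale for the inner coins is
$$s_t=\sum_{i<t}h_i,\qquad h_t=\alpha_t\frac{(N-1)m_t}{NM_t}\in[\alpha_t/4,\,\alpha_t].$$
In almost sure estimates, constants may be random.

**Lemma 4.2** *Let $S$ be a nonempty set of arcs leaving inner coins, with total weight $W_t$. Write the expected number of arcs of $S$ used under $P_{\theta_t}$ as $\rho_tW_t/M_t$, and assume that $\rho_t\le2$. Then*
$$\log(W_t/\Pi_t)-\sum_{i<t}h_i\rho_i$$
*converges almost surely.*

**Proof**

The increment of $\log(W_t/\Pi_t)$ is $\log(1+X_t)$, where
$$0\le X_t=\frac{\alpha_t\sum_{e\in S}C_{t+1}(e)}{(1-\alpha_t)W_t}\le Ct^{a-1}.$$
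By (4.8), $\mathbb E_tX_t=h_t\rho_t+O(\alpha_tM_t+\alpha_t^2)$, and the error is summable by (4.9). Also $\mathbb E_tX_t^2=O(t^{a-2})$, which is summable because $a<1$. Thus $\sum(X_t-\mathbb E_tX_t)$ and $\sum X_t^2$ converge almost surely. □

Take for $S$ both arcs of $\lambda$, so that $\rho_t=1$. Then $\log(M_t/\Pi_t)-s_t$ converges. Hence $\Pi_t/M_t=O(t^{-a/4})$, and (4.6) gives $m_t/M_t=1+O(t^{-a/4})$. It follows that
$$s_t=a(1-1/N)\log t+O(1),\qquad M_t\asymp t^{-a/N}.\tag{4.10}$$
Subtracting this case from the general one, we see that
$$\log(W_t/M_t)-\sum_{i<t}h_i(\rho_i-1)\quad\text{converges.}\tag{4.11}$$

Applied to each arc of $\lambda$, this shows that $\theta_t(\lambda)$ has a limit $\lambda_\infty\in(0,1)$. For the arc $(z_j,z_j^1)$ we have $\rho_t=1-\chi_t$, where $\chi_t=P_{\theta_t}(\Gamma_0=1)$. Together with (4.7), this yields
$$\theta_t(g_j)\asymp M_t,\qquad\theta_t(z_j)\asymp\exp\Big(-\sum_{i<t}h_i\chi_i\Big).\tag{4.12}$$

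**Lemma 4.3** *Almost surely*
$$\liminf_{t\to\infty}\frac1{s_t}\sum_{i<t}h_i\chi_i\le r_0+r_1\beta ,$$
*and equality holds with positive probability.*

**Proof**

*The mean equation.* Let $\Psi(\theta)$ be the mean of $\omega-\theta$ under $P_\theta$. It is a polynomial in $\theta$. The update rule gives
$$\theta_{t+1}-\theta_t=\frac{\alpha_t}{NM_{t+1}}\sum_{\text{long samples}}(\omega-\theta_t).$$
Write this as $h_t\Psi(\theta_t)+\Delta_t$. Since $M_t/M_{t+1}=1+O(t^{a-1})$, (4.8) gives, with deterministic constants,
$$|\mathbb E_t\Delta_t|=O(\alpha_tM_t+t^{a-2}),\qquad\mathbb E_t|\Delta_t|^2=O(\alpha_t^2/M_t)=O(t^{a-2}).\tag{4.13}$$
By (4.9) and martingale convergence, $\sum t^\delta\Delta_t$ converges almost surely for small $\delta>0$. Summation by parts then gives $e_t:=\sum_{i\ge t}\Delta_i=O(t^{-\delta})$.

Let $\tilde\theta(s)$ be the piecewise linear curve with $\tilde\theta(s_t)=\theta_t+e_t$. On $(s_t,s_{t+1})$,
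$$\frac{d\tilde\theta}{ds}=\Psi(\theta_t)=\Psi(\tilde\theta)+O(|e_t|+h_t).\tag{4.14}$$
Put $\tau=\varepsilon s/2$. By (4.10), this error and $\tilde\theta(s)-\theta_t$ are negligible. In the next paragraphs we omit negligible errors from the equations.

*Reduction to (3.2).* The switch is always tossed, so its coordinate of $\tilde\theta$ is constant and equals $\lambda_\infty$. The deviations $A,B$ of the coordinates of a pair from $\frac12$ satisfy
$$\frac{dA}{ds}=\lambda_\infty(B-A),\qquad \frac{dB}{ds}=-(1-\lambda_\infty)(A+B).$$
The matrix has trace $-1$ and determinant $2\lambda_\infty(1-\lambda_\infty)>0$. So $A$ and $B$ are negligible, and $(\xi_0,\dots,\xi_\ell)$ is uniform up to a negligible error.

Each bank is therefore forced with probability $\frac12$. Two coins in one row are forced to the same value, so the difference $d$ of their coordinates satisfies $d'=-d/2$ in time $s$. It is negligible. If $x^b$ denotes the first column of bank $b$, (4.3) now gives
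$$\frac{dx^b}{ds}=\tfrac12\big(x^{1-b}+\varepsilon F(x^{1-b})-x^b\big).$$
By the Lipschitz bound, $\frac{d}{ds}|x^0-x^1|\le-\frac12|x^0-x^1|$. So $x^0-x^1$ is negligible, and $x=x^0$ satisfies $dx/d\tau=F(x)$. Likewise $\chi_t=r_0+r_1|\zeta|^2y_1$, up to a negligible error.

*Lower bounds on $u$ and $v$.* From $u'=-u^{17}+o(1)$ we get $u\to0$. Let $S$ consist of the $1$-arcs of the first coins of row $u$ in the two banks. By (4.4) we have $\rho_t\le2$. Moreover $\rho_t\to1$, since $\xi_0$ becomes fair and the biases in row $u$ tend to zero. By (4.11), the sum of the two biases is $e^{-o(\tau)}$. It differs negligibly from $2u$, so $u\ge e^{-o(\tau)}$. The same argument applies to row $v$.

Lemma 3.2 now shows that the lower limit in question is $r_0$ if $\zeta\to0$, and $r_0+r_1\beta$ otherwise.

*The second case has positive probability.* Take a state $\theta^\circ$ in which the switch and the pairs have bias $\frac12$, and all columns of both banks equal a vector $x$ with $|\zeta|=1$. The state $\theta^\bullet=\theta^\circ+\Psi(\theta^\circ)$ has the same form, with $x+\frac\varepsilon2F(x)$ in place of $x$. So it has $|\zeta|\ge7/8$. It is a convex combination of outcomes $\omega$, and every outcome extends to a path that is not good.

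The vector $\theta_t$ is a weighted average of $\theta_0$ and the outcomes of all earlier long samples. A sample of iteration $i$ has weight $\alpha_i/(N\Pi_{i+1})\asymp i^{a-1}$. These weights tend to zero and have infinite sum. Hence, for any $\eta>0$, some finite history brings $\theta_t$ within $\eta$ of $\theta^\bullet$.

Continue this history by sampling only $w^\circ$ up to an iteration $T$. This leaves $\theta_t$ unchanged, and $M_T\to0$ as $T\to\infty$. The whole history has positive probability. Given it, (4.9), (4.13) and the inequalities of Doob and Markov show that, for large $T$,
$$\sup_{t\ge T}(|e_t|+h_t)\le\eta$$
with probability at least $\frac12$.

On this event $\lambda_\infty=\frac12+O(\eta)$, and the error in (4.14) is $O(\eta)$ for all $s\ge s_T$. The pair deviations, the row differences and $x^0-x^1$ are $O(\eta)$ at $s_T$. By the stable equations above they remain so, with constants independent of $\eta$ and $T$. Thus (3.4) holds with error $O(\eta)$. For small $\eta$, the quantity $|\zeta|^2$ starts above $\frac12$ and cannot cross that level. □

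**Proof of Proposition 4.1**

Under $P_{\theta_t}$, the probability that $\lambda$ shows $1$ and $\Gamma_0=0$ is eventually bounded away from zero. By (4.6), (4.12) and the definition of a good path,
$$\pi_t\asymp M_t^{k+1}\theta_t(z_1)\theta_t(z_2)+M_t^{K+1}.$$
The second term may be dropped, since $\theta_t(z_j)\ge\Pi_t/3\asymp M_t^N$ and $K=k+2N$. Hence
$$\pi_t\asymp\hat\pi_t:=t^{-a(k+1)/N}\exp\Big(-2\sum_{i<t}h_i\chi_i\Big).$$
By (4.10) and Lemma 4.3,
$$\liminf_{t\to\infty}\frac{-\log\hat\pi_t}{\log t}\le aD$$
almost surely, with equality with positive probability.

If $aD>1$, then $\sum\pi_t<\infty$ with positive probability. If $aD<1$, then $t\hat\pi_t$ is almost surely unbounded. As $\hat\pi_t$ is decreasing, this forces $\sum\hat\pi_t=\infty$. Now apply (4.5). □

**Proof of Theorem 4.1**

The value $c=1$ is attained by an instance with one path. Let $c\in(0,1)$ be the upper limit of a computable sequence. Then $D=1/c$ is the lower limit of one. Put $k=\lceil ND\rceil-2\ge1$ and
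$$g=\frac{ND-k-1}{2(N-1)}\in(0,\tfrac12].$$
Choose dyadic numbers $r_1\in(0,g/9)$ and $r_0\in(g-r_1/2,\,g)$. Then $\beta=(g-r_0)/r_1$ lies in $(0,\frac12)$, is the lower limit of a computable sequence, and satisfies (4.1). Proposition 4.1 gives the instance.

Conversely, take any instance. Let $f_t(a)$ be the probability that $w^*$ is not generated before iteration $t$, where we also allow $a=0$. It is a rational function of $a$ with rational coefficients and no poles in $[0,1)$, computable from the instance and $t$. We have $f_t\downarrow f$, so $f$ is upper semicontinuous. Also $f(0)=0$.

Let $c_n$ be the least $a\in[0,1-1/n]$ with $f(a)\ge1/n$, or $1$ if there is none. Then $c_n>0$ and $c_n\downarrow a^*$. For $0\le j<n$, compactness gives
$$j/n<c_n\iff\text{for some }t,\quad f_t<1/n\text{ on }[0,j/n].$$
For given $t$ the last inequality is decidable by Sturm's theorem. So the pairs $(j,n)$ with $j/n<c_n$ can be enumerated without repetition. Each $n$ occurs finitely often, and its largest fraction lies in $[c_n-1/n,c_n)$. The resulting computable sequence of fractions has upper limit $a^*$. □

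**Proof of Theorem 4.2**

We have $f(a)=0$ if and only if for every $n$ there is $t$ with $f_t(a)<1/n$. This is a $\Pi^0_2$ condition.

For hardness we reduce from the standard $\Pi^0_2$-complete problem of whether a program prints infinitely often. Choose $k,r_0,r_1,\beta$ as above for $D=1/a$, and fix rationals $0<\beta_-<\beta<\beta_+<\frac12$. Given a program, put $q_j=\beta_-$ if it prints at step $j$, and $q_j=\beta_+$ otherwise. Apply Proposition 4.1 to this sequence, with the same $k,r_0,r_1$.

If the program prints infinitely often, the lower limit is $\beta_-$. Then (4.1) is less than $1/a$, and $f(a)=0$. Otherwise the lower limit is $\beta_+$, and $f(a)>0$. □

## 5 Conclusion

We have determined all the critical smoothing constants of the graph-based CE algorithm, and the exact logical complexity of its convergence under the schedules $a/(t+1)$ with rational $a\in(0,1)$. Averaging over ties replaces a finite combinatorial formula by an undecidable problem. For example, one can construct a finite instance on which convergence with $N=2$ and $\alpha_t=1/(2t+2)$ is equivalent to the twin prime conjecture.

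The instances are artificial, and they use both cycles and the freedom to choose $\bar W$. We do not know whether the same phenomenon occurs on acyclic graphs, or for the two travelling salesman representations described in [11]. We also make no claim about convergence at $a=a^*$ itself.
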